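# Order Matters Globally and Locally: Sharp Complexity of Robust Losses and an $n^{2/(d-1)}$ Law of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

More et al. [1] relate the law of robustness to robust generalization through the robust squared losses of $L$-Lipschitz predictors. For arbitrary data on a $d$-dimensional domain of diameter $D$, they bound the local Rademacher complexity of these losses by $C_d\big((1+LD)n^{-1/d}+\sqrt{r/n}\big)$. This leads to the Lipschitz order $n^{1/d}$, the same as without an adversary. We show that neither order is sharp at a fixed perturbation radius $\rho>0$.

i) For every $d\ge4$ we determine the worst-case local Rademacher complexity as a function of $n,d,L,D,\rho$ and $r$, up to universal constants. For fixed parameters it decays as $n^{-2/(d+1)}$, both globally and locally. For $d=3$ our bounds match up to a logarithm.

ii) For every $d\ge2$, a constant robust generalization gap forces a Lipschitz constant of order $n^{2/(d-1)}$, and this order is attained.

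## 1 Introduction

Large networks can fit noisy labels, and the law of robustness describes what this costs in smoothness. Bubeck and Sellke [2] proved such a law for isoperimetric data and asked how it relates to robust generalization. Wu et al. [3] showed that, for any distribution on a bounded domain, fitting $n$ samples below the noise level requires Lipschitz constant $\Omega(n^{1/d})$.

More et al. [1] approach the question through the class $\mathcal L_\rho(r)$ of robust squared losses of $L$-Lipschitz predictors whose second moment is at most $r$. Their main estimate [1, Theorem 3] states that, for $d\ge3$,

$$\mathfrak R_n(\mathcal L_\rho(r))\le C_d\Big((1+LD)n^{-1/d}+\sqrt{r/n}\Big).\tag{1}$$

A constant robust generalization gap therefore forces $L=\Omega(n^{1/d})$. The leading term of (1) involves neither $\rho$ nor $r$.

We first show that maximizing over a Euclidean ball removes much of the complexity of a Lipschitz function. The metric entropy of the losses at precision $\eta$ drops from order $\eta^{-d}$ to order $\eta^{-(d+1)/2}$. This holds in the uniform norm, so it applies to every data distribution.

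We then localize. A counting argument controls how often a loss with small second moment can be large on the sample. Together with a matching construction, this gives the exact order of the worst-case local complexity for $d\ge4$ (Theorem 2). The constants do not depend on the dimension.

Finally, we invert this result to obtain a law of robustness for the robust gap (Theorem 3). The clean law is the correct one while $n\le(D/\rho)^d$. Beyond that point the required Lipschitz constant grows faster, eventually as $n^{2/(d-1)}$.

## 2 Related Work

### 2.1 Adversarial training and the geometry of perturbations

Adversarial training minimizes a worst-case loss over a ball [4]. The regularity of the sets produced by this operation has been used by Jog [5] and by Bungert et al. [6]. Our Lemmas 2 and 3 adapt Dudley's idea of describing a convex body through a net on a surrounding sphere [7]. Their exponent $(d-1)/2$ is that of Bronshtein's entropy theorem for convex bodies [8]. The rate $n^{-2/(d+1)}$ is known for convex sets under log-concave distributions [9]. In optimal transport, smooth costs similarly improve $n^{-1/d}$ to $n^{-2/d}$ [10]. We assume neither convexity of the predictor nor a density for the data.

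### 2.2 Laws of robustness

The law was conjectured for two-layer networks in [11] and proved for polynomially bounded weights in [2]. Recent extensions cover unbounded two-layer networks [12], log-concave covariates [13] and discontinuous classifiers [14]. These results concern the clean training error and the size of the model. The closest works are [1] and [3], which, like ours, allow all Lipschitz predictors and all distributions. We take our setting and the envelope representation (2) from [1].

### 2.3 Robust generalization and local complexity

Rice et al. [15] documented robust overfitting. An adversary can increase the Rademacher complexity of linear classes [16], while Tu et al. [17] remark that a strong adversary may also reduce complexity. Nonparametric rates under attack are studied in [18, 19], and the adversarial risk of interpolators in [20, 21]. For local Rademacher complexities, see [22]. We know of no earlier improvement of the exponent in (1).

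## 3 Metric Entropy of Robust Losses

### 3.1 Notation

Let $d\ge2$, $L,D>0$, $\rho\ge0$ and $r\in(0,16]$. Let $\mathcal X\subset\mathbb R^d$ be compact with diameter at most $D$. The sample $Z_i=(X_i,Y_i)$, $i\le n$, is drawn independently from a distribution $P$ on $\mathcal X\times[-1,1]$, and $P_n$ is its empirical measure. We write $|\cdot|$ for the Euclidean norm, $B_\rho(x)$ for the closed ball, and $A^\rho=\{x:\operatorname{dist}(x,A)\le\rho\}$. The letters $c,C$ denote positive universal constants that may change from line to line. In particular, they do not depend on $d$.

Let $\mathcal F_L$ be the class of $L$-Lipschitz functions $f:\mathbb R^d\to[-1,1]$. By McShane's extension theorem, it induces the same losses as the class in [1]. The envelopes $f^+(x)=\max_{B_\rho(x)}f$ and $f^-(x)=\min_{B_\rho(x)}f$ are $L$-Lipschitz, being a supremum and an infimum of translates of $f$. The robust error is

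$$e_f(x,y)=\max_{z\in B_\rho(x)}|f(z)-y|=\max\{|f^+(x)-y|,\ |f^-(x)-y|\}.\tag{2}$$

The robust loss is $\ell_{\rho,f}=e_f^2$. Put $R_\rho(f)=P\ell_{\rho,f}$, $\widehat R_\rho(f)=P_n\ell_{\rho,f}$ and $\operatorname{Gap}_\rho(f)=R_\rho(f)-\widehat R_\rho(f)$. The robust noise level $\sigma_\rho^2$ is the infimum of $R_\rho$ over all Borel predictors. Thus $\sigma_0^2=\mathbb E\operatorname{Var}(Y\mid X)$.

The localized classes are

$$\mathcal F_L(r)=\{f\in\mathcal F_L:P\ell_{\rho,f}^2\le r\},\qquad \mathcal L_\rho(r)=\{\ell_{\rho,f}:f\in\mathcal F_L(r)\}.$$

Taking $r=16$ gives the global class. With independent uniform signs $\xi_i$, let $\mathfrak R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\xi_ig(Z_i)$, and let the empty class have complexity zero.

Our bounds are expressed through

$$s=r^{1/4},\qquad b=\min\{\rho,D\},\qquad \lambda=Lb,\qquad m=n(b/D)^d,$$

and three scales, each with two exponents:

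| $i$ | $a_i$ | $\beta_i$ | $p_i$ |
|---|---|---|---|
| 1 | $LD\,n^{-1/d}$ | $d$ | $d$ |
| 2 | $\lambda\, m^{-2/(d+1)}$ | $(d+1)/2$ | $(d+1)/2$ |
| 3 | $\lambda\, m^{-2/(d-1)}$ | $(d-1)/2$ | $(d+1)/2$ |

For $\rho=0$ we set $a_2=a_3=\infty$. For $0<\eta\le t$, define

$$H(\eta,t)=n\min_i\Big(\frac{a_i}t\Big)^{\beta_i}\Big(\frac t\eta\Big)^{p_i}=\begin{cases}(LD/\eta)^d,&\eta\ge\lambda,\\[4pt] \Big(\dfrac Db\Big)^d\,\dfrac{\min\{t,\lambda\}}\eta\Big(\dfrac\lambda\eta\Big)^{(d-1)/2},&\eta\le\lambda.\end{cases}\tag{3}$$

Diameters of families of functions refer to the uniform norm. By the usual volume bound, $\mathcal X$ can be partitioned into at most $\max\{1,(3D/u)^d\}$ Borel *cells of radius $u$*, each contained in a ball $B_u(o)$ with centre $o\in\mathcal X$.

### 3.2 The entropy bound

We use a form of the refinement argument of Kolmogorov and Tikhomirov [23].

**Lemma 1 (Halving).** *Let $\mathcal G$ have diameter at most $\Delta$. Suppose that for every $0<u\le\Delta/4$ there are $N(u)$ maps $\Lambda_j:\mathcal G\to\mathbb R$ such that, for all $g,g'\in\mathcal G$,*

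$$\max_j|\Lambda_jg-\Lambda_jg'|\le\|g-g'\|_\infty\le\max_j|\Lambda_jg-\Lambda_jg'|+u.$$

*Then $\mathcal G$ splits into at most $4^{\sum_uN(u)}$ parts of diameter at most $\eta$, where $u$ ranges over those of $\Delta/4,\Delta/8,\dots$ that exceed $\eta/4$.*

*Proof.* On a part of diameter at most $4u$, each $\Lambda_j$ takes values in an interval of length $4u$. Cutting each interval into four gives at most $4^{N(u)}$ parts of diameter at most $2u$. Iterate while $4u>\eta$. ∎

In the next two lemmas $\rho>0$, $o\in\mathbb R^d$ and $0<h\le b$.

**Lemma 2 (Landmarks).** *There is a set $T_h$ of at most $6^d(b/h)^{(d-1)/2}$ points such that, whenever $|x-o|\le b/4$ and $|z-o|\ge3b/4$,*

$$\min_{w\in T_h}\big(|x-w|+|w-z|\big)\le|x-z|+h.$$

*Proof.* Put $\epsilon=\sqrt{h/b}$. Let $T_h$ be a maximal $(\epsilon b/2)$-separated subset of the sphere of radius $b/2$ about $o$. Comparing volumes in a spherical shell gives

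$$|T_h|\le\frac{(1+\epsilon/2)^d-(1-\epsilon/2)^d}{(\epsilon/2)^d}\le2d(3/\epsilon)^{d-1}\le6^d\epsilon^{1-d}.$$

The segment from $x$ to $z$ meets the sphere at a point $w^*$, which is at distance at least $b/4$ from both endpoints. Choose $w=w^*+v\in T_h$ with $|v|^2\le bh/4$. For any vector $\zeta\ne0$,

$$|\zeta+v|\le|\zeta|+\frac{\langle\zeta,v\rangle}{|\zeta|}+\frac{|v|^2}{2|\zeta|}.$$

Add this inequality for $\zeta=w^*-x$ and $\zeta=w^*-z$. The linear terms cancel, and each quadratic term is at most $h/2$. ∎

**Lemma 3 (Neighbourhoods seen from one cell).** *Let $\emptyset\ne Q\subset B_{b/4}(o)$.*

*(a) For every closed set $A$ there are real numbers $(\alpha_w)_{w\in T_h}$ with*

$$Q\cap A^\rho\subset\bigcup_{w\in T_h}\{x\in Q:|x-w|\le\alpha_w\}\subset A^{\rho+h}.$$

*(b) The closed subsets of $\mathbb R^d$ fall into at most $\exp\big(C^d(b/h)^{(d-1)/2}\big)$ types, such that $Q\cap A_1^\rho\subset A_2^{\rho+h}$ whenever $A_1$ and $A_2$ have the same type.*

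*Proof.* (a) If $A$ is empty, take $\alpha_w=-1$. If $\operatorname{dist}(o,A)<3b/4$, then $Q\subset A^\rho$, and we take $\alpha_w=b$. Otherwise take $\alpha_w=\rho+h-\operatorname{dist}(w,A)$. The first inclusion follows from Lemma 2 and the second from the triangle inequality.

(b) The sets with $\operatorname{dist}(o,A)\le\rho-b/4$ satisfy $Q\subset A^\rho$ and form one type. Those with $\operatorname{dist}(o,A)>\rho+b/4$ satisfy $Q\cap A^\rho=\emptyset$ and form another.

For the remaining sets, let $g_A$ be the restriction of $\operatorname{dist}(\cdot,A)$ to $Q$. These functions take values in $[\rho-b/2,\rho+b/2]$. Define $\Lambda_wg=\sup_{x\in Q}(g(x)-|x-w|)$. This map is $1$-Lipschitz in $g$, and $\Lambda_wg_A\le\operatorname{dist}(w,A)$. Since $\operatorname{dist}(o,A)\ge3b/4$, Lemma 2 gives, for $u\le b$ and $x\in Q$,

$$g_A(x)\le\min_{w\in T_u}\big(\Lambda_wg_A+|x-w|\big)\le g_A(x)+u.$$

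So Lemma 1 applies with $\Delta=b$, $N(u)=|T_u|$ and $\eta=h$. Summing a geometric series gives $\sum_uN(u)\le4\cdot6^d(4b/h)^{(d-1)/2}$. The resulting parts are the remaining types. ∎

For the upper bounds we may assume that $\mathcal F_L(r)$ is nonempty. Fix $f_0\in\mathcal F_L(r)$, write $e_0=e_{f_0}$, and define the truncated errors

$$E_{t,f}=\min\{e_f,t\}\,\mathbf 1\{e_0\le t\}.$$

**Theorem 1 (Local entropy of robust errors).** *For $0<\eta\le t$, the family $\{E_{t,f}:f\in\mathcal F_L(r)\}$ splits into at most $\exp\big(C^dH(\eta,t)+Cs/\eta\big)$ parts of diameter at most $\eta$.*

With $r=16$ and $t=2$ there is no truncation. For fixed $\rho>0$, the robust loss class therefore has entropy $O(\eta^{-(d+1)/2})$, compared with $O(\eta^{-d})$ in [1, Lemma 5].

*Proof.* **Step 1: coarse scales.** For $f\in\mathcal F_L(r)$, (2) gives $\|f^+-f_0^+\|_{L_4(P)}\le2s$. So $|f^+-f_0^+|\le2s$ at some point of $\mathcal X$, and the functions $f^+|_{\mathcal X}$ form a family of diameter at most $\Delta=4s+4LD$.

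If $\Delta\le\eta$, one part suffices. Otherwise apply Lemma 1 to the evaluations at the centres of cells of radius $u/(2L)$. Here $N(u)\le1+(6LD/u)^d$, so $\sum_uN(u)\le\Delta/\eta+2(24LD/\eta)^d$. Since $1<\Delta/\eta\le\max\{8s/\eta,8LD/\eta\}$, we also have $\Delta/\eta\le8s/\eta+(8LD/\eta)^d$.

Treat $f^-$ in the same way. For every $\eta>0$, this splits $\mathcal F_L(r)$ into at most $\exp\big((CLD/\eta)^d+Cs/\eta\big)$ parts, within which both envelopes are determined up to $\eta$ on $\mathcal X$. By (2), the theorem follows for $\eta\ge\lambda$.

**Step 2: restricting the range.** Let $\eta<\lambda$. Partition $\mathcal X$ into at most $(12D/b)^d$ cells of radius $b/4$. We attach to each cell $Q$ closed intervals $I_Q^\pm$ of length at most $4\min\{t,\lambda\}$, such that clipping $f^\pm$ to $I_Q^\pm$ does not change $E_{t,f}$ over $Q$.

If $t\le\lambda$, take $I_Q^\pm=[f_0(o)-2t,f_0(o)+2t]$, where $o$ is the centre of $Q$. For $x\in Q$ we have $o\in B_\rho(x)$. Hence $e_0(x,y)\le t$ implies $[y-t,y+t]\subset I_Q^\pm$, as required.

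If $t>\lambda$, first apply Step 1 at precision $\lambda$ and work within one part. All values of $f^+$ on $Q$ then lie in one interval of length $2\lambda$, and the same holds for $f^-$. The logarithm of the number of parts is at most $C^d(D/b)^d+Cs/\lambda$, which is within the claimed bound.

**Step 3: level sets.** Let $v_0$ be the left endpoint of $I_Q^+$. For each level $v_j=v_0+j\eta/2\in I_Q^+$ with $j\ge1$, record the type of $\{f\ge v_j\}$ from Lemma 3(b), with $h=\eta/(2L)$.

Suppose $f$ and $g$ have the same records, $x\in Q$, and $f^+(x)\ge v_j$. Then $x\in\{f\ge v_j\}^\rho$, so $x\in\{g\ge v_j\}^{\rho+h}$, and hence $g^+(x)\ge v_j-\eta/2$. By symmetry, the clipped versions of $f^+$ and $g^+$ differ by at most $\eta$ on $Q$. Do the same for $f^-=-(-f)^+$. The logarithm of the number of possible records is at most

$$2\Big(\frac{12D}b\Big)^d\cdot\frac{8\min\{t,\lambda\}}\eta\cdot C^d\Big(\frac{2\lambda}\eta\Big)^{(d-1)/2}.$$

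After enlarging $C$, this is at most $C^dH(\eta,t)$. ∎

## 4 The Local Rademacher Complexity of Robust Losses

The constraint $P\ell_{\rho,f}^2\le r$ concerns the population, so it does not stop a loss from being large on the sample. The next two lemmas limit how often this happens. Lemmas 4, 6 and 7 are proved in Appendix A.

**Lemma 4 (Unions of sublevel sets).** *Let $\phi_1,\dots,\phi_N$ be measurable functions with values in $\mathbb R\cup\{\infty\}$. Let $\mathcal U$ consist of the sets $\bigcup_j\{\phi_j\le\alpha_j\}$ with $\alpha\in\mathbb R^N$. For $q>0$,*

$$\mathbb E\sup_{U\in\mathcal U:\,P(U)\le q}P_n(U)\le6\Big(q+\sqrt{q(N-1)/n}\Big),$$

*where the expectation is an outer expectation if necessary.*

**Lemma 5 (Empirical tails).** *Let $\widehat q(t)=\sup_{f\in\mathcal F_L(r)}P_n\{e_f>t\}$ and $q(t)=(s/t)^4$. For $t>0$,*

$$\mathbb E\,\widehat q(t)\le C\Big(q(t)+\sqrt{q(t)\,C^dH(t,t)/n}\Big).$$

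*Proof.* Put $u=t/5$. We construct a family $\mathcal U$ as in Lemma 4, with $N-1\le72^dH(u,u)$, such that every $f\in\mathcal F_L$ has a set $U\in\mathcal U$ satisfying

$$\{e_f>5u,\ e_0\le u\}\subset U\subset\{e_f\ge u\}.\tag{4}$$

This suffices. For $f\in\mathcal F_L(r)$, Markov's inequality bounds both $P(U)$ and $P\{e_0>u\}$ by $5^4q(t)$. Also $H(u,u)\le5^dH(t,t)$ by (3). Lemma 4 then gives the claim.

For a cell $Q$, write $\widetilde Q=\{(x,y):x\in Q,\ e_0(x,y)\le u\}$.

Suppose $u>\lambda$. Use cells of radius $u/(2L)$, and let $\phi_Q$ be $0$ on $\widetilde Q$ and $\infty$ elsewhere. Then $N-1\le(6LD/u)^d$. Two points of $\widetilde Q$ satisfy $|y-y'|\le2u+|f_0(x)-f_0(x')|\le3u$, so $e_f$ varies by at most $4u$ on $\widetilde Q$. The union of the sets $\widetilde Q$ that meet $\{e_f>5u\}$ therefore satisfies (4).

Suppose $u\le\lambda$. Use cells of radius $b/4$ and put $h=u/L$. For each cell $Q$ and each of its landmarks $w\in T_h$, let $\phi_{Q,w}$ be $|x-w|$ on $\widetilde Q$ and $\infty$ elsewhere. Then $N\le72^dH(u,u)$. Let $o$ be the centre of $Q$, and put $A=\{z:|f(z)-f_0(o)|\ge3u\}$. On $\widetilde Q$ we have $|y-f_0(o)|\le u$. Hence $e_f>5u$ implies $x\in A^\rho$, and $x\in A^{\rho+h}$ implies $e_f\ge3u-Lh-u=u$. Applying Lemma 3(a) in each cell gives (4). ∎

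**Lemma 6 (Chaining for sparse vectors).** *Suppose every vector in $V\subset[0,1]^n$ has at most $\nu n$ nonzero coordinates. Suppose that for each $u\in(0,1]$, the set $V$ splits into at most $\exp G(u)$ parts of $\ell_\infty$-diameter at most $u$, where $G$ is nonincreasing. Then for every integer $J\ge0$,*

$$\mathbb E_\xi\sup_{v\in V}\frac1n\sum_i\xi_iv_i\le2\nu2^{-J}+9\sqrt{\frac\nu n}\sum_{j=1}^J2^{-j}\sqrt{G(2^{-j})}.$$

All our lower bounds come from one construction.

**Lemma 7 (Freely assignable envelope values).** *There is a universal $c_0\in(0,1)$ with the following property. Let $\mathcal X=B_{D/2}(0)$ and $0<\eta\le t\le1/3$. There are $M\ge\max\{1,c_0^dH(\eta,t)\}$ pairs $(x_j,x_j')\in\mathcal X\times\mathbb R^d$ with $|x_j-x_j'|=2\rho$, and numbers $v_j\in[0,t]$, such that for every $\omega\in\{0,\eta\}^M$ some $f_\omega\in\mathcal F_L$ with values in $[0,2t]$ satisfies*

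$$f_\omega^+(x_j)=f_\omega^-(x_j')=v_j+\omega_j\qquad(1\le j\le M).$$

*If $\eta=t$, then every $v_j$ is zero. If $\rho\le D/9$, then every $x_j'$ lies in $\mathcal X$.*

To state the main theorem, put

$$\theta=\min\Big\{\frac{a_1}s,\ \frac{a_2}s,\ \Big(\frac{a_3}s\Big)^{\frac{d-1}{d+1}}\Big\},\qquad\tau=s\min_i\Big(\frac{a_i}s\Big)^{\frac{\beta_i}{\beta_i+4}},$$

$$\Psi=\begin{cases}\sqrt r\,\theta+\sqrt{r/n},&\theta\le1,\\ \min\{1,\tau^2\},&\theta>1.\end{cases}$$

When the other parameters are fixed, the first case applies for all large $n$. In the second case the class is rich enough to place large losses on the sample points alone.

**Theorem 2 (Sharp local robust Rademacher complexity).**

*(a) If $d\ge4$, then every distribution $P$ satisfies*

$$\mathfrak R_n(\mathcal L_\rho(r))\le C\,\Psi.$$

*For $d=3$ the same holds with $\sqrt r\,\theta$ replaced by $\sqrt r\,\theta\log(\mathrm e/\theta)$. The logarithm is not needed if $\theta=a_1/s$.*

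*(b) If $\mathcal X$ is a ball of diameter $D$, then for every $d\ge2$ and all $n,L,\rho,r$, some distribution $P$ satisfies*

$$\mathfrak R_n(\mathcal L_\rho(r))\ge c\,\Psi.$$

*Proof of (a).* Fix $i$ with $a_i<\infty$, and write $(a,\beta,p)=(a_i,\beta_i,p_i)$. Since $d\ge3$, we have $\beta\ge d/3\ge1$, $2\le p\le d$ and $1/2\le\beta/p\le1$. Put $\kappa(t)=(C_0a/t)^\beta$, where $C_0\ge1$ is a large universal constant. Because $\beta\ge d/3$, the factor $C_0^\beta$ absorbs factors of the form $C^d$. Lemma 5 and (3) thus give

$$\mathbb E\,\widehat q(t/2)\le C\big(q(t)+\sqrt{q(t)\kappa(t)}\big).\tag{5}$$

**Case 1: $\kappa(s)>1$.** Let $t_*=s(C_0a/s)^{\beta/(\beta+4)}$. Then $q(t_*)\le1$ and $q(t_*)\kappa(t_*)=1$. Pointwise,

$$e_f^2\le t_*^2+\sum_{k\ge1}4^kt_*^2\,\mathbf 1\{e_f>2^{k-1}t_*\}.$$

By (5),

$$\mathfrak R_n(\mathcal L_\rho(r))\le\mathbb E\sup_{f\in\mathcal F_L(r)}P_ne_f^2\le t_*^2+Ct_*^2\sum_{k\ge1}\big(2^{-2k}+2^{-k\beta/2}\big)\le Cs^2\Big(\frac as\Big)^{\frac{2\beta}{\beta+4}}.\tag{6}$$

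**Case 2: $\kappa(s)\le1$.** Put $t_k=2^ks$ and define

$$\psi_{0,f}=E_{t_0,f}^2,\qquad\psi_{k,f}=E_{t_k,f}^2-E_{t_{k-1},f}^2\quad(k\ge1).$$

Then $0\le\psi_{k,f}\le t_k^2$, and $\ell_{\rho,f}=\sum_k\psi_{k,f}$ is a finite sum. So $\mathfrak R_n(\mathcal L_\rho(r))\le\sum_k\mathfrak R_n(\mathcal G_k)$, where $\mathcal G_k=\{\psi_{k,f}:f\in\mathcal F_L(r)\}$.

Fix $k$ and abbreviate $t=t_k$, $q=q(t)$, $\kappa=\kappa(t)$. Note that $q,\kappa\le1$ and $t^2\sqrt q=s^2$. Let $\nu$ be the largest fraction of sample points on which a member of $\mathcal G_k$ is nonzero. For $k\ge1$, the function $\psi_{k,f}$ vanishes unless $\max\{e_f,e_0\}>t/2$, so $\nu\le2\widehat q(t/2)$. For $k=0$ we have $\nu\le1=q$. In both cases

$$\mathbb E\nu\le C(q+\sqrt{q\kappa}).$$

Apply Theorem 1 at precision $ut/4$, with truncation levels $t$ and $t/2$. By (3), this splits $t^{-2}\mathcal G_k$ into at most $\exp G(u)$ parts of diameter at most $u$, where

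$$G(u)=n\kappa u^{-p}+\frac{Cs}{ut}.$$

If $\kappa>q$, we simply use

$$\mathfrak R_n(\mathcal G_k)\le t^2\,\mathbb E\nu\le Cs^2\sqrt\kappa\le Cs^2\kappa^{1/p}.$$

If $\kappa\le q$, then $\mathbb E\nu\le Cq$. Let $J\ge0$ be the largest integer with $2^{Jp}\le q/\kappa$. Lemma 6 and Jensen's inequality give

$$\mathfrak R_n(\mathcal G_k)\le Ct^2\Big(q2^{-J}+\sqrt{q\kappa}\sum_{j=1}^J2^{j(p/2-1)}+\sqrt{\frac{qs}{nt}}\Big).$$

For $p\ge5/2$, the first two terms in the bracket are at most $Cq^{1-1/p}\kappa^{1/p}\le C\sqrt q\,\kappa^{1/p}$. In either situation, therefore,

$$\mathfrak R_n(\mathcal G_k)\le Cs^2\big(\kappa(t_k)^{1/p}+2^{-k/2}n^{-1/2}\big).$$

Since $\kappa(t_k)^{1/p}\le2^{-k/2}\kappa(s)^{1/p}$, summing over $k$ yields

$$\mathfrak R_n(\mathcal L_\rho(r))\le Cs^2\big((a/s)^{\beta/p}+n^{-1/2}\big).\tag{7}$$

The only other possibility is $p=2$, which occurs for $d=3$ and $i\in\{2,3\}$. The sum over $j$ then equals $J\le\log(1/\kappa(t_k))\le\log(1/\kappa(s))+2k$. So (7) holds with its first term multiplied by $\log\big(\mathrm e(s/a)^{\beta/p}\big)$.

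**Conclusion.** If $\theta\le1$, choose $i$ attaining $\theta$, so that $a\le s$ and $\theta=(a/s)^{\beta/p}$. In Case 2, (7) is the claim. In Case 1 we have $\theta\ge1/C_0$, and (6) is at most $Cs^2\le CC_0s^2\theta$.

If $\theta>1$, choose $i$ attaining $\tau$. Then $a>s$, so Case 1 applies and (6) is $C\tau^2$. The complexity is also at most $4$. ∎

*Proof of (b).* Let $c_1=c_0^4$. Suppose first that $\theta\le1$, and put

$$t=s/6,\qquad\eta=c_1\theta t.\tag{8}$$

By (3), $H(\theta t,t)\ge H(\theta s,s)=n$, so $H(\eta,t)\ge c_1^{-(d+1)/2}n\ge c_0^{-d}n$. Lemma 7 thus supplies at least $n$ pairs. Keep $n$ of them, and let $P$ be uniform on the points $(x_j,v_j-2t)$. These labels are negative and $f_\omega\ge0$, so

$$e_{f_\omega}(x_j,v_j-2t)=2t+\omega_j\le s.\tag{9}$$

Hence every $f_\omega$ lies in $\mathcal F_L(r)$. Set $\omega_j=\eta$ exactly when atom $j$ is sampled once and its Rademacher sign is positive. The expected number of such atoms is at least $n/(2\mathrm e)$. Each raises the loss above the constant $4t^2$ by at least $4t\eta$. Therefore $\mathfrak R_n(\mathcal L_\rho(r))\ge2t\eta/\mathrm e\ge c\sqrt r\,\theta$.

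Next let $P$ be a point mass with label $0$. The constant predictors $0$ and $s/2$ give

$$\mathfrak R_n(\mathcal L_\rho(r))\ge\frac{s^2}{4n}\,\mathbb E\Big(\sum_i\xi_i\Big)_+\ge c\sqrt{r/n}.$$

The better of these two distributions gives $c\Psi$.

Now suppose $\theta>1$, so that $\tau>s$. Use Lemma 7 with $\eta=t=c_1\min\{1,\tau\}/3$. By (3), $H(\tau,\tau)=n(\tau/s)^4$, and hence

$$M\ge c_0^d\,c_1^{-(d-1)/2}H(\tau,\tau)\ge n(\tau/s)^4\ge n.$$

Let $P$ be uniform on the $M$ points $(x_j,0)$, at which $e_{f_\omega}=\omega_j$. Choose $\omega$ by the same rule as before. It has at most $n$ nonzero entries, so $Pe_{f_\omega}^4\le\eta^4n/M\le r$. The same count gives $\mathfrak R_n(\mathcal L_\rho(r))\ge\eta^2/(2\mathrm e)\ge c\Psi$. ∎

The following weaker form can be compared directly with (1).

**Corollary 1 (A simplified bound).** *For $d\ge4$, $\rho>0$ and every $P$,*

$$\mathfrak R_n(\mathcal L_\rho(r))\le C\Big(LD\min\Big\{n^{-\frac1d},\ (D/b)^{\frac{d-1}{d+1}}\,n^{-\frac2{d+1}}\Big\}+\sqrt{r/n}\Big).$$

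*Proof.* The first term in the bracket is $\min\{a_1,a_2\}$. If $\theta\le1$, then $\sqrt r\,\theta\le2\min\{a_1,a_2\}$. If $\theta>1$, then $\Psi\le\tau\le\min\{a_1,a_2\}$. ∎

## 5 Sharp Lipschitz Scaling from the Robust Gap

A predictor with $P\ell_{\rho,f}^2\le r$ has robust gap at most $\sqrt r$. We therefore write the target gap as $\varepsilon=\gamma\sqrt r$ with $\gamma\in(0,1]$. Define

$$L_*(\gamma)=r^{1/4}\max\Big\{\frac{\gamma\,n^{1/d}}D,\ \ \frac{\gamma\,m^{2/(d+1)}}b,\ \ \frac{\gamma^{\frac{d+1}{d-1}}\,m^{2/(d-1)}}b\Big\},$$

keeping only the first term when $\rho=0$. This is the value of $L$ at which $\theta=\gamma$. For $u\le1$ it satisfies $L_*(u\gamma)\ge u^3L_*(\gamma)$.

**Theorem 3 (Law of robustness for the robust gap).**

*(a) Let $d\ge4$, $\delta\in(0,1)$ and $\gamma\ge C\sqrt{\log(\mathrm e/\delta)/n}$. For every $P$, with probability at least $1-\delta$, all Lipschitz $f:\mathbb R^d\to[-1,1]$ satisfy*

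$$P\ell_{\rho,f}^2\le r\ \text{ and }\ \operatorname{Gap}_\rho(f)\ge\varepsilon\quad\Longrightarrow\quad\operatorname{Lip}(f)\ge c\,L_*(\gamma).$$

*The gap condition holds in particular if $\widehat R_\rho(f)\le\sigma_\rho^2-\varepsilon$. For $d=3$ the conclusion holds as stated if $\rho=0$, and with $L_*(\gamma/\log(\mathrm e/\gamma))$ in place of $L_*(\gamma)$ otherwise.*

*(b) Let $d\ge2$, $n\ge2$ and $\gamma\le c$, and let $\mathcal X$ be a ball of diameter $D$. There is a distribution $P$ such that, with probability at least $1-\mathrm e^{-n/200}$, some $f:\mathbb R^d\to[-1,1]$ satisfies*

$$P\ell_{\rho,f}^2\le r,\qquad\operatorname{Gap}_\rho(f)\ge\varepsilon,\qquad\operatorname{Lip}(f)\le C\,L_*(\gamma).$$

*If $\rho\le D/9$, one can also require $\widehat R_\rho(f)\le\sigma_\rho^2-\varepsilon$.*

*Proof.* (a) We use Bousquet's inequality [24, Theorem 2.3]. For a countable class of functions $g\le1$ with $Pg=0$ and $Pg^2\le1$, it states that $W=\sup_gP_ng$ satisfies

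$$W\le\mathbb EW+\sqrt{2x(1+2\mathbb EW)/n}+x/(3n)$$

with probability at least $1-\mathrm e^{-x}$. Apply it to $g=(P\ell-\ell)/\sqrt r$, with $\ell$ ranging over a countable uniformly dense subset of $\mathcal L_\rho(r)$, and with $x=\log(1/\delta)\le n$. We have $\mathbb EW\le1$, and symmetrization gives $\sqrt r\,\mathbb EW\le2\mathfrak R_n(\mathcal L_\rho(r))$. Thus, with probability at least $1-\delta$,

$$\sup_{f\in\mathcal F_L(r)}\operatorname{Gap}_\rho(f)\le2\mathfrak R_n(\mathcal L_\rho(r))+3\sqrt{r\log(1/\delta)/n}.$$

Take $L=L_*(c'\gamma)$ for a small universal $c'$, so that $\theta=c'\gamma$. By Theorem 2(a) and the assumption on $\gamma$, the right side is less than $\varepsilon$. Every $f$ satisfying the two conditions therefore has $\operatorname{Lip}(f)>L\ge c'^3L_*(\gamma)$.

For $d=3$ and $\rho>0$, choose $L$ so that $\theta=c'\gamma/\log(\mathrm e/\gamma)$. Then $\theta\log(\mathrm e/\theta)\le c'(2+\log(1/c'))\gamma$, and the same argument applies.

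(b) Let $\theta=144\gamma/c_1$, which is at most $1$ for small $\gamma$, and let $L=L_*(\theta)\le CL_*(\gamma)$. Take $t,\eta$ as in (8), together with $n$ pairs from Lemma 7. Then $t\eta/4=\varepsilon$.

Suppose $\rho\le D/9$. Let $P$ be uniform on the $n$ lower points $(x_j,v_j-2t)$ and the $n$ upper points $(x_j',v_j+2t)$. The midpoint of $x_j$ and $x_j'$ lies in both perturbation balls, and the two labels differ by $4t$. So every predictor has average robust loss at least $4t^2$ on each pair, and $\sigma_\rho^2\ge4t^2$.

The robust errors of $f_\omega$ on pair $j$ are $2t+\omega_j$ at the lower point and $2t-\omega_j$ at the upper point. In particular $f_\omega\in\mathcal F_L(r)$. Set $\omega_j=\eta$ exactly when pair $j$ receives a single sample and that sample is its upper point. The number $N$ of such pairs has mean at least $n/(2\mathrm e)$, and changing one sample changes $N$ by at most $2$. By McDiarmid's inequality, $N\ge n/12$ with probability at least $1-\mathrm e^{-n/200}$. On this event,

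$$\widehat R_\rho(f_\omega)=4t^2-(4t\eta-\eta^2)\frac Nn\le4t^2-\frac{t\eta}4\le\sigma_\rho^2-\varepsilon.$$

If $\rho>D/9$, let $P$ be uniform on the lower points, and set $\omega_j=\eta$ on the unsampled ones. Their number has mean at least $n/4$. By McDiarmid's inequality it is at least $n/12$ with probability at least $1-\mathrm e^{-n/18}$. Then (9) gives $\operatorname{Gap}_\rho(f_\omega)\ge4t\eta/12\ge\varepsilon$. ∎

**Corollary 2 (The order at a fixed radius).** *Fix $d\ge2$, $D$, $\rho>0$ and a sufficiently small $\varepsilon>0$. With probability tending to one, uniformly in $P$, every Lipschitz $f:\mathbb R^d\to[-1,1]$ with $\operatorname{Gap}_\rho(f)\ge\varepsilon$ satisfies*

$$\operatorname{Lip}(f)=\Omega\big(n^{2/(d-1)}\big).$$

*This order cannot be improved.*

*Proof.* Apply Theorem 1 with $r=16$, $t=2$ and $\eta=\varepsilon/16$. Within one part the losses differ by at most $\varepsilon/4$, so the gaps differ by at most $\varepsilon/2$. By Hoeffding's inequality, a union bound and (3), the probability that some $f\in\mathcal F_L$ has gap at least $\varepsilon$ is at most

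$$\exp\Big(C^d\Big(\frac Db\Big)^d\frac2\eta\Big(\frac{Lb}\eta\Big)^{(d-1)/2}+\frac C\eta-\frac{n\varepsilon^2}{32}\Big).$$

This tends to zero when $L$ is a sufficiently small fixed multiple of $n^{2/(d-1)}$. Sharpness follows from Theorem 3(b) with $r=16$. ∎

**Remark 1 (Clean overfitting).** The local Lipschitz bound in [1, Corollary 4] assumes $P\ell_{\rho,f}^2\le r$ and the *clean* condition $\widehat R_0(f)\le\sigma_0^2-\varepsilon$. For fixed $\rho>0$, that lower bound stays bounded as $n\to\infty$. Since $\ell_{0,f}\le\ell_{\rho,f}$, Theorem 3(a) at radius zero applies to the same predictors. For $d\ge3$ and $\varepsilon\ge C\sqrt{r\log(\mathrm e/\delta)/n}$ it gives

$$\operatorname{Lip}(f)\ge c\,\varepsilon\,r^{-1/4}\,n^{1/d}/D,$$

whatever the value of $\rho$. This is the bound of Wu et al. [3] with a gain from localization. The larger order $n^{2/(d-1)}$ is the cost of overfitting the *robust* loss.

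## 6 Discussion

The answer to the question raised in [1] depends on $m=n(b/D)^d$, which is roughly the number of samples per perturbation ball for evenly spread data. If $m\le1$, the first term of $L_*$ dominates and the robust law agrees with the clean one. For large $m$ the order changes, and it does so already for the global class.

The shape of the perturbation set is essential. For $\ell_\infty$ perturbations, every coordinatewise nondecreasing $f$ has $f^+(x)=f(x+\rho\mathbf 1)$. The upper envelopes then retain entropy of order $\eta^{-d}$, so an argument that ignores the shape of the ball cannot give Theorem 1.

Some questions remain open. A logarithm separates our complexity bounds when $d=3$, and for $d=2$ we determine only the order in Corollary 2. Our lower bounds use finitely supported distributions that depend on $n$, so particular distributions may admit stronger laws. It would also be useful to combine the present bounds with a constraint on the number of parameters.

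## A Deferred Proofs

### Proof of Lemma 4

Fix indices $j_1<\dots<j_k$. Given points $z_1,\dots,z_k$, define

$$V_0=\emptyset,\qquad V_l=V_{l-1}\cup\{\phi_{j_l}\le\phi_{j_l}(z_l)\}.$$

Call the points *admissible* if $z_l\notin V_{l-1}$ for every $l$ and $P(V_k)\le q$.

We claim that independent samples $Z_1,\dots,Z_k$ are admissible with probability at most $q^k/k!$. Condition on $Z_1,\dots,Z_{l-1}$, and put $\mu_l=P(V_l\setminus V_{l-1})$. Then $\mu_l=F(\phi_{j_l}(Z_l))$, where $F$ is the distribution function of $\phi_{j_l}$ under the restriction of $P$ to the complement of $V_{l-1}$. Hence the conditional probability of $\{Z_l\notin V_{l-1},\ \mu_l\le u\}$ is at most $u$. For every nonincreasing $g\ge0$ it follows that

$$\mathbb E\big[\mathbf 1\{Z_l\notin V_{l-1}\}\,g(\mu_l)\mid Z_1,\dots,Z_{l-1}\big]\le\int_0^\infty g(u)\,du.$$

Admissibility requires $\sum_l\mu_l\le q$. Integrating out $Z_k,\dots,Z_1$ in turn bounds its probability by the volume of the simplex $\{u\in\mathbb R_+^k:\sum_lu_l\le q\}$, which proves the claim.

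Now fix the sample and a set $U=\bigcup_j\{\phi_j\le\alpha_j\}$ with $P(U)\le q$. Start with $V=\emptyset$ and go through $j=1,\dots,N$. If $\{\phi_j\le\alpha_j\}\setminus V$ contains sample points, select one of them, $Z_i$, with the largest value of $\phi_j$, and add $\{\phi_j\le\phi_j(Z_i)\}$ to $V$. The final set $V$ lies in $U$ and contains every sample point of $U$. The selected points are distinct and admissible.

Let $W=\sup_UnP_n(U)$, the supremum being over the sets in the statement. The selection procedure shows that

$$2^W\le\sum_{k\ge0}\ \sum_{j_1<\dots<j_k}\ \sum_{i_1,\dots,i_k\text{ distinct}}2^k\,\mathbf 1\{Z_{i_1},\dots,Z_{i_k}\text{ admissible}\}\prod_{i\notin\{i_1,\dots,i_k\}}\big(1+\mathbf 1\{Z_i\in V_k\}\big).$$

Given admissible selected points, the product has expectation at most $\mathrm e^{nq}$. With $x=2Nnq$, we obtain

$$\mathbb E2^W\le\mathrm e^{nq}\sum_{k\ge0}\frac{x^k}{(k!)^2}\le\exp\big(nq+\min\{x,2\sqrt x\}\big).$$

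By Jensen's inequality,

$$\frac{\mathbb EW}n\le\frac{q+\min\{2Nq,\ 2\sqrt{2Nq/n}\}}{\log2}.$$

For $N=1$, use the first entry of the minimum. For $N\ge2$, use the second entry and $N\le2(N-1)$. ∎

### Proof of Lemma 6

For $j\ge1$, let $\pi_jv\in V$ be a fixed representative of the part containing $v$ at precision $2^{-j}$. Let $\pi_0v$ be one fixed element of $V$, which contributes zero in expectation. The remainder $v-\pi_Jv$ has $\ell_1$-norm at most $2\nu n2^{-J}$.

The increment $\pi_jv-\pi_{j-1}v$ takes at most $\exp(2G(2^{-j}))$ values, each of Euclidean norm at most $3\cdot2^{-j}\sqrt{2\nu n}$. Massart's lemma states that $\mathbb E\max_{w\in F}\langle\xi,w\rangle\le\max_{w\in F}|w|\sqrt{2\log|F|}$ for a finite set $F$. It bounds the contribution of this increment by $9\cdot2^{-j}\sqrt{\nu G(2^{-j})/n}$. Summing over $j$ completes the proof. ∎

### Proof of Lemma 7

Write $V_j=v_j+\omega_j\in[0,2t]$. It suffices to arrange that, for every $\omega$ and all $i,j$,

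$$V_j-V_i\le L\big(|x_j'-x_i|-2\rho\big)_+.\tag{10}$$

Indeed, define

$$f_\omega(z)=\min\Big\{2t,\ \min_i\big[V_i+L(|z-x_i|-\rho)_+\big]\Big\}.$$

This function is $L$-Lipschitz with values in $[0,2t]$. It is at most $V_j$ on $B_\rho(x_j)$, and by (10) it is at least $V_j$ on $B_\rho(x_j')$. The two balls share a point, so both envelopes equal $V_j$.

Put $h=\eta/L$.

**Case $h>b$.** Let the points $x_j$ form a maximal $5h$-separated subset of $B_{D/4}(0)$. Then $M\ge(D/(20h))^d=20^{-d}H(\eta,t)$. Take $v_j=0$, and let $x_j'$ be any point at distance $2\rho$ from $x_j$. If $M=1$, then (10) is trivial. If $M\ge2$, then $b<h<D$, so $\rho=b<h$. For $i\ne j$ we get $|x_j'-x_i|-2\rho\ge5h-4\rho\ge h$, which gives (10).

**Case $h\le b$.** We index the pairs by triples $(o,k,u)$, chosen as follows.

- The centre $o$ ranges over a maximal $6\rho$-separated subset of $B_{D/4}(0)$. There are at least $\max\{1,(D/(24\rho))^d\}\ge(D/(24b))^d$ centres.
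- The layer $k$ is an integer with $0\le k<\lceil\min\{t,\lambda\}/(16\eta)\rceil$.
- The direction $u$ ranges over a $\sqrt{20h/b}$-separated set of at least $(b/(20h))^{(d-1)/2}$ unit vectors. Such a set is obtained by lifting a maximal separated subset of the unit ball of $\mathbb R^{d-1}$ to a hemisphere.

By (3), the number of triples is at least $c_0^dH(\eta,t)$ for a universal $c_0$. Put $\alpha_k=b/8+2kh\in[b/8,b/4]$, and define

$$x=o+\alpha_ku,\qquad x'=o+(\alpha_k+2\rho)u,\qquad v=k\eta\le\min\{t,\lambda\}/16.$$

If $\eta=t$, only $k=0$ occurs. We check (10) for $i\ne j$.

If the centres differ, then $|x_j'-x_i|-2\rho\ge3\rho/2$, while $V_j-V_i\le\lambda/16+\eta\le3L\rho/2$.

Suppose the centres agree. If $k_j<k_i$, then $V_j\le V_i$. If $k_j>k_i$, then

$$L\big(|x_j'-x_i|-2\rho\big)\ge L(\alpha_{k_j}-\alpha_{k_i})=2(k_j-k_i)\eta\ge V_j-V_i.$$

If $k_j=k_i=k$, then $V_j-V_i\le\eta=Lh$, and

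$$|x_j'-x_i|^2=4\rho^2+\alpha_k(\alpha_k+2\rho)|u_j-u_i|^2\ge4\rho^2+5\rho h\ge(2\rho+h)^2.$$

This proves (10).

In both cases $|x_j|\le D/4+b/4\le D/2$ and $|x_j'|\le D/4+9\rho/4$. The latter is at most $D/2$ when $\rho\le D/9$. ∎
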